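# Retraining in Strategic Instrumental Variable Regression: A Sharp 1/T Threshold for Randomizing Assessment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

When people adapt their features to a published assessment rule, the rule can serve as an instrument for learning how those features affect outcomes. Harris et al. (2022) obtain causal error $\widetilde O(1/(\sigma^2\sqrt T))$ from $T$ agents by randomizing the rule at scale $\sigma$. We determine how far this randomization can be reduced when the rule is centered at the current two-stage least squares estimate. In every fixed dimension, the threshold is $\sigma=1/T$. Above it, the error is at most $(\sigma T)^{-1/3}$ up to subpolynomial factors, even when the total injected variance $\sigma^2T$ tends to zero. Below it, for generic confounding, no estimator improves on the rate of a short pilot study. For a single feature we also find the exact error exponent away from its jumps. It is a sawtooth with infinitely many teeth: perturbations slightly larger than $1/T$ give nearly the full $T^{-1/2}$ rate, while much larger ones can give a rate close to $T^{-1/5}$.

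## 1 Introduction

Universities, lenders and employers score people with rules learned from data, and those people adjust their behavior to the rules. Harris et al. (2022) showed that this behavior can reveal causal relationships. A change of rule moves an applicant's features without changing their background, so two-stage least squares (2SLS) can separate the two. They also showed that scoring by the causal coefficients is individually fair.

Their method needs the rule to vary. To ensure this, they perturb a reasonable rule at random, and leave the institution to choose a perturbation size it can defend. Since part of each applicant's score is then a lottery, one would like to know how small the perturbation can be.

The natural rule to perturb is the latest causal estimate, which is the institution's best guess at a fair rule. This choice creates feedback: estimation noise moves the rule, and the movement is itself an instrument. Our main observation is that this feedback usually suppresses variation, but occasionally amplifies a tiny perturbation into a large change of rule. These rare events make learning depend on $\sigma T$ as well as on the injected variance $\sigma^2T$.

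### 1.1 Our Setting

We use the model of Harris et al. As a running example, consider a university that scores applicants by their grades and test results and later observes their college GPA.

**Agents.** In round $t$, the principal publishes a rule $\theta_t\in\mathbb R^m$. An agent arrives with a private type $(b_t,\mathcal E_t,o_t)$, drawn independently from a fixed population. The type consists of baseline features, an effort conversion matrix and an outcome offset, which may be correlated. The agent best responds under a quadratic effort cost, and the principal observes
$$x_t=b_t+\mathcal E_t\mathcal E_t^\top\theta_t,\qquad y_t=x_t^\top\theta^*+o_t .$$
The goal is to learn $\theta^*$. We assume that $b_t$ and $\mathcal E_t$ are bounded, that $\Omega=\mathbb E[\mathcal E_t\mathcal E_t^\top]$ is positive definite, and that $o_t$ is sub-Gaussian with $\mathbb E\operatorname{Var}(o_t\mid b_t,\mathcal E_t)>0$.

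**Estimator.** Let bars denote averages over rounds $1,\dots,t$. The 2SLS estimator of Harris et al. is
$$\widehat\theta_t=\Big(\sum_{s\le t}(\theta_s-\bar\theta_t)x_s^\top\Big)^{-1}\sum_{s\le t}(\theta_s-\bar\theta_t)y_s .$$
We set it to zero if the inverse does not exist. The variation in the instrument is measured by
$$S_t=\sum_{s\le t}(\theta_s-\bar\theta_t)(\theta_s-\bar\theta_t)^\top .$$

**Retraining.** Let $w_t$ be independent and uniform on $\{\pm1\}^m$. The principal first runs a pilot of $n=\lceil e^{\sqrt{\log T}}\rceil=T^{o(1)}$ rounds with $\theta_t=\theta_0+w_t$, for an arbitrary fixed $\theta_0$. Afterwards it deploys
$$\theta_{t+1}=\widehat\theta_t+\sigma w_{t+1},\qquad \sigma=T^{-\alpha}.$$
The exponent $\alpha\in[0,\infty]$ is fixed, and $\alpha=\infty$ means $\sigma=0$.

**Generic confounding.** No lower bound on all estimators can hold at a single known parameter value. For lower bounds, we therefore fix any bounded law of $(b_t,\mathcal E_t,o_t')$ with $\Omega\succ0$ and let
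$$o_t=o_t'+\gamma^\top b_t+\operatorname{tr}(\Gamma\mathcal E_t\mathcal E_t^\top)+\zeta_t .$$
Here $\zeta_t$ is independent centered Gaussian noise of fixed positive variance. The parameters $(\theta^*,\gamma,\Gamma)$ are drawn once, from any fixed distribution with a density. We call this a *generic* population, and probabilities then include this draw.

**Asymptotics.** The dimension and population stay fixed as $T\to\infty$. We write "whp" for "with probability tending to one." We write $X\lesssim Y$ if, for every $\varepsilon>0$, we have $X\le T^\varepsilon Y$ whp. We write $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

### 1.2 Overview of Results

**A sharp threshold.** The bound in Corollary 2.2 of Harris et al. tends to zero only for $\alpha<1/4$. With a fixed center, no estimator has a polynomial rate once $\alpha\ge1/2$. Section 2 shows that retraining gives a polynomial rate for every $\alpha<1$, and that no estimator has one for $\alpha>1$.

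**An exact learning curve.** Section 3 treats a single feature under generic confounding. The error has the following order, up to $T^{o(1)}$ factors.

| Range of $\alpha$ | Error of $\widehat\theta_T$ |
|---|---|
| $\alpha>1$ | $1$ |
| $2/5<\alpha<1$ | $\sigma^{1/2}$ |
| $4/13<\alpha<2/5$ | $\sigma^{3/4}$ |
| $8/29<\alpha<4/13$ | $\sigma^{7/8}$ |
| $\vdots$ | $\vdots$ |
| $\alpha\le1/4$ | $1/(\sigma\sqrt T)$ |

**Fairness during learning.** Section 4 shows that the average individual unfairness of the deployed rules vanishes polynomially for every $0<\alpha<1$.

### 1.3 Related Work

The closest work is Harris et al. (2022), whose model and estimator we keep. Bechavod et al. (2021) study least squares retraining with strategic agents, without confounding. Zuo (2024) uses contracts as instruments, and obtains faster rates when repeated signals and diverse agents are available. Zhao et al. (2024) choose instruments by adaptive experimental design. We instead ask what the data reveal when the principal simply follows its estimate.

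Acting on one's current estimate is known to risk *incomplete learning*. Lai and Robbins (1982) proved that this occurs with positive probability in a control problem; see also den Boer and Zwart (2014) and Keskin and Zeevi (2018). A standard remedy is to add perturbations, typically of size $t^{-1/4}$ (Nambiar et al., 2019; Walton and Zhang, 2020). These analyses obtain information from the injected variance, which gives nothing when $\sigma^2T\to0$. To our knowledge, the $1/T$ threshold, the cube-root bound and the sawtooth are new.

The mechanism has several precedents. Bursting under weak excitation is known in adaptive control (Anderson, 1985), and escapes from self-confirming beliefs are known in constant-gain learning (Cho et al., 2002). Multiplicative noise produces heavy tails (Kesten, 1973) and intermittent bursts (Platt et al., 1993). Our use of fractional powers as Lyapunov functions follows a classical method (Khasminskii, 2012).

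## 2 Causal Recovery through Retraining

Consider one feature with $\Omega=1$, and let $u_t=\widehat\theta_t-\bar\theta_t$ be the gap between the current estimate and the average past rule. While $S_t$ is close to a value $\Lambda$ and $t\gg\Lambda^2$, the 2SLS update is approximately
$$u_{t+1}=u_t+\frac{r_t}{\Lambda}(u_t+\sigma w_{t+1}),$$
where $r_t$ is a nearly centered residual.

When $|u_t|\gg\sigma$, the process $\log|u_t|$ drifts downward, so $u_t$ is usually tiny and little is learned. However, $u_t$ itself is nearly a martingale. An excursion from size $\sigma$ therefore reaches the estimation error $\Lambda^{-1/2}$ with probability about $\sigma\Lambda^{1/2}$. Excursions last about $\Lambda^2$ rounds, so one succeeds after about $\Lambda^{3/2}/\sigma$ rounds. The next two theorems make both halves of this heuristic rigorous.

**Theorem 2.1.** *For every $m$, every population as in Section 1.1 and every $\alpha<1$,*
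$$\|\widehat\theta_T-\theta^*\|\lesssim\min\big\{(\sigma^2T)^{-1/2},\ (\sigma T)^{-1/3}\big\}.$$

*Proof Sketch.* A slightly superlinear function of $u_t$ has upward drift of about $\sigma/\Lambda^2$. Accuracy of 2SLS keeps this function below about $\Lambda^{-1/2}$. Hence the smallest eigenvalue of $S_t$ cannot stay near $\Lambda$ for much longer than $\Lambda^{3/2}/\sigma$ rounds. In several dimensions, we isolate the least explored directions by multiplying $u_t$ by powers of the inverse 2SLS matrix. The full proof is in Appendix B.

**Theorem 2.2.** *Consider a generic population in any dimension. Let $\vartheta_T$ be any estimator computed from the $T$ rounds of retraining data.*

1. *If $\alpha>1$, then for every sequence $\eta_T\to0$, we have $\|\vartheta_T-\theta^*\|\ge\eta_T/\sqrt n$ whp.*
2. *If $\alpha\le1$, then $\|\vartheta_T-\theta^*\|\gtrsim\min\{(\sigma^2T)^{-1/2},\ \sigma^{1/3}T^{-1/6}\}$.*

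*Proof Sketch.* For part 1, a slightly sublinear function of $u_t$ has downward drift, which keeps $\operatorname{tr}S_T=O(n)$. This step uses the symmetry of $\Omega$, a consequence of best response. Part 2 holds because accurate rules cannot vary much. In both cases, confounding prevents any estimator from beating $(\operatorname{tr}S_T)^{-1/2}$. The full proof is in Appendices C and D.

For $\alpha\le1/4$ the two theorems match. If the center is instead held fixed after the pilot, then $\operatorname{tr}S_T=O(n+\sigma^2T)$, and Lemma D.1 gives error $\gtrsim\min\{1,(\sigma^2T)^{-1/2}\}$. Retraining is thus polynomially better than a fixed center throughout $1/4<\alpha<1$.

## 3 (Non-)monotonicity in the Perturbation Size

For $1/4<\alpha<1$, Section 2 places the error between $T^{-(1+2\alpha)/6}$ and $T^{-(1-\alpha)/3}$. With one feature, the true exponent travels between these two bounds infinitely often. Define
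$$\alpha_k=\frac1{4-3\cdot2^{-k}},\qquad k=0,1,2,\dots$$

**Theorem 3.1.** *Consider a generic population with $m=1$. If $k\ge1$ and $\alpha_k<\alpha<\alpha_{k-1}$, then*
$$|\widehat\theta_T-\theta^*|\approx\sigma^{1-2^{-k}}.$$
*Every estimator based on the same data has error $\gtrsim\sigma^{1-2^{-k}}$.*

*Proof Sketch.* Suppose $S_t$ has stalled at $\Lambda$. The principal then keeps deploying a rule at distance about $\Lambda^{-1/2}$ from $\theta^*$, until time $\Lambda^{3/2}/\sigma$. When the rule finally moves, the data contain two large cohorts whose rules differ by $\Lambda^{-1/2}$. Thus $S_t$ jumps to $\Lambda^{1/2}/\sigma$, where it stalls again. Iterating from $\Lambda\approx1$ gives the result. The full proof is in Appendix D.3.

The exponent $\alpha(1-2^{-k})$ tends to $(1-\alpha)/3$ at the left end of each interval and to $(1+2\alpha)/6$ at the right end. Hence neither bound of Section 2 can be improved uniformly in $\alpha$.

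**Example 3.2.** A university using $\sigma=T^{-0.98}$ obtains error $\approx T^{-0.49}$. To match this with a fixed center, it would need $\sigma\gtrsim T^{-0.01}$. Raising its perturbation to $T^{-0.42}$ *worsens* the error to $\approx T^{-0.21}$. Lowering it to $T^{-1.02}$ leaves the university with the accuracy of its pilot.

## 4 (Un)fairness during Retraining

Harris et al. regard two agents as identical if they agree in their causally relevant baselines and in their ability to change the causally relevant features. Let $U(\theta)$ be the largest score difference under $\theta$ between two such agents in the population.

**Corollary 4.1.** *In the setting of Theorem 2.1,* $\ \frac1T\sum_{t\le T}U(\theta_t)\lesssim(\sigma T)^{-1/3}+\sigma$.

*Proof.* By Theorem 3.4 of Harris et al., the score difference is a sum of linear and quadratic terms in the coordinates $\theta_i$ for which $\theta_i^*=0$. So $U(\theta)\le C\|\theta-\theta^*\|$ for bounded rules. Apply Cauchy–Schwarz and inequality (8) of Appendix B. ∎

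This is slower than the final accuracy in Example 3.2. That accuracy comes from keeping an inaccurate rule in place for a long time, so small perturbations still carry a fairness cost.

## 5 Conclusion

Retraining lowers the randomization needed for polynomial-rate causal recovery to the scale $1/T$, and no further. Between $1/T$ and $T^{-1/4}$, most of the variation in the instrument comes from the estimator's own movements.

Our lower bounds cover all estimators, but concern data collected by this retraining policy. A principal free to move the rule far from its estimate can create variation directly. The results determine exponents and do not track constants, dependence on $m$, or behavior at the points $\alpha_k$. The threshold is proved in every dimension, but the exact sawtooth is proved only for $m=1$. Whether it holds for larger $m$ remains open.

## A Retraining derivations

Write $L=\log T$ and take $T$ large. Positive constants $c,C$ may depend on $m$, the population, $\theta^*$, $\theta_0$ and fixed exponents, but not on $T$. Every fixed power of $L$ is $n^{o(1)}$. Times are rounded to integers. Appendices A–C concern a fixed population.

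### A.1 Normalization and recursion

Clip $o_t$ to $[-L,L]$, which whp changes nothing. Then subtract its mean, which does not affect 2SLS. The resulting variables are uniformly sub-Gaussian, and $\nu_t=\operatorname{Var}(o_t\mid b_t,\mathcal E_t)$ satisfies $\mathbb E\nu_t\ge c$.

Change coordinates by
$$\theta\mapsto\Omega^{1/2}(\theta-\theta^*),\qquad x\mapsto\Omega^{-1/2}(x-\mathbb Eb_t-\Omega\theta^*),\qquad w\mapsto\Omega^{1/2}w .$$
Now $x_t=\theta_t+\xi_t$, where $\xi_t$ is centered given the past and $\theta_t$. The $2^m$ possible values of $w_t$ form a symmetric spanning set. Define
$$D_t=\sum_{s\le t}(\theta_s-\bar\theta_t)x_s^\top,\quad N_t=\sum_{s\le t}(\theta_s-\bar\theta_t)o_s,\quad A_t=D_t^{-1},\quad\lambda_t=\lambda_{\min}(S_t).$$
The transformed estimation error is $e_t=A_tN_t$, and $\theta_{t+1}=e_t+\sigma w_{t+1}$. For $t\ge n$, set
$$u_t=e_t-\bar\theta_t,\qquad z_t=\theta_{t+1}-\bar\theta_t=u_t+\sigma w_{t+1},\qquad\ell_t=z_t^\top S_t^{-1}z_t,$$
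$$\chi_t=x_{t+1}-\bar x_t,\qquad r_t=o_{t+1}-\bar o_t-\chi_t^\top e_t,\qquad\rho_t=\tfrac t{t+1}.$$
The increments of $S_t$, $D_t$ and $N_t$ are $\rho_tz_tz_t^\top$, $\rho_tz_t\chi_t^\top$ and $\rho_tz_t(o_{t+1}-\bar o_t)$. Thus $D_{t+1}(e_{t+1}-e_t)=\rho_tr_tz_t$, and
$$A_{t+1}=A_t-\frac{\rho_tA_tz_t\chi_t^\top A_t}{1+\rho_t\chi_t^\top A_tz_t},\tag{1}$$
$$u_{t+1}=u_t-\frac{z_t}{t+1}+\rho_tr_tA_{t+1}z_t=\rho_t(u_t+r_tA_{t+1}z_t)-\frac{\sigma w_{t+1}}{t+1}.\tag{2}$$
Let $\mathbb E_t$ condition on the first $t$ rounds, and let $\mathbb E_t'$ also condition on $w_{t+1}$. Then
$$\mathbb E'_t\chi_t=z_t-\bar\xi_t,\qquad\mu_t:=\mathbb E_t'r_t=-\bar o_t-(z_t-\bar\xi_t)^\top e_t .$$

### A.2 Good rounds

**Fact A.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let the vectors $v_s$ be predictable, and let the scalars $\eta_s$ be adapted and conditionally centered $R$-sub-Gaussian. Put $V_t=\sum_{s\le t}v_sv_s^\top$. With probability at least $1-\delta$, for all $t$,*
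$$\Big\|(I+V_t)^{-1/2}\sum_{s\le t}v_s\eta_s\Big\|^2\le2R^2\log\frac{\det(I+V_t)^{1/2}}\delta .$$

Take $v_s=(\theta_s,1)$. Call a round $t\in[n,T]$ *good* if $V_n\succeq c_0nI$ and, for all $n\le s\le t$,
$$\|S_s^{-1/2}N_s\|^2+\|S_s^{-1/2}(D_s-S_s)\|^2+s\|\bar\xi_s\|^2\le C_0L,\qquad s\bar o_s^2\le C_0\log L.\tag{3}$$

**Lemma A.2.** *For suitable $c_0,C_0$, round $T$ is good whp. At every good round $t$:*

- *(a) The rules $\theta_1,\dots,\theta_{t+1}$ and the vectors $u_t,z_t,\chi_t$ have norm at most $C$. Also $\lambda_t\ge c_0n$ and $\|e_t\|\le C\sqrt{L/\lambda_t}$.*
- *(b) $\|A_tS_t-I\|=o(1)$ and $\|S_t^{1/2}A_tS_t^{1/2}\|\le2$.*
- *(c) $|\mu_t|\le C\sqrt{(\log L)/t}+C\sqrt{L\ell_t}$. Also $|r_t|\le CL$ and $c\le\mathbb E_t'r_t^2\le C$.*
- *(d) $\sum_{s=n}^t\ell_s\le CL$.*

*Proof.* Suppose $t$ is good. Since $S_n$ is a Schur complement of $V_n$, we have $\lambda_t\ge c_0n$. By (3), both $S_t^{-1}D_t$ and $S_t^{-1/2}D_tS_t^{-1/2}$ are within $\sqrt{C_0L/\lambda_t}=o(1)$ of $I$. This gives (b) and the bound on $e_t$. In particular, $\|e_s\|\le1$ for $n\le s\le t$. This gives (a), with a bound on the rules that does not depend on $C_0$.

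The identity $S_te_t=N_t-(D_t-S_t)e_t$ gives $\|S_t^{1/2}e_t\|\le C\sqrt L$, so $|z_t^\top e_t|\le C\sqrt{L\ell_t}$. Also $|\bar\xi_t^\top e_t|\le CL/\sqrt{nt}\le t^{-1/2}$. These bound $\mu_t$. The upper bounds on $r_t$ are immediate, and $\mathbb E'_tr_t^2\ge\mathbb E\nu_{t+1}$. Part (d) follows from $\det S_{s+1}=(1+\rho_s\ell_s)\det S_s$, together with $\ell_s\le1$ and $\det S_{t+1}\le(CT)^m$.

It remains to bound the probability. The pilot condition holds whp by the law of large numbers, and it implies $V_s^{-1}\preceq2(I+V_s)^{-1}$ for $s\ge n$. Up to and including the first round that is not good, the rules and the $\xi_s$ are bounded. Apply Fact A.1 to this stopped sequence with $\delta=1/T$, taking $\eta_s$ to be $o_s$ or a coordinate of $\xi_s$. The first part of (3) then follows from
$$\Big\|V_t^{-1/2}\sum_{s\le t}v_s\eta_s\Big\|^2=\Big\|S_t^{-1/2}\sum_{s\le t}(\theta_s-\bar\theta_t)\eta_s\Big\|^2+t\bar\eta_t^2 .$$
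For the second part, apply the sub-Gaussian maximal inequality on each of the $O(L)$ dyadic blocks, with failure probability $L^{-2}$ per block. ∎

## B Causal parameter recovery derivations

**Proposition B.1.** *For fixed $\kappa\in(0,1]$ and $H=T^\kappa$, we have $\lambda_H\gtrsim\sigma^2H+(\sigma H)^{2/3}$.*

Theorem 2.1 follows from the case $\kappa=1$ and Lemma A.2(a). In the proof we may assume $\sigma>0$.

### B.1 Bound from the injected variance

For each unit vector $f$, some possible perturbation $w$ has $|f^\top w|\ge c$. One of $\pm w$ therefore gives $|f^\top z_t|\ge c\sigma$, so this event has conditional probability at least $2^{-m}$. By Azuma's inequality, it occurs in at least $cH$ of the rounds $n\le t<H$, except with probability $e^{-cH}$.

Take a union bound over a net of the sphere with mesh a small multiple of $\sigma$. This net has $T^{O(1)}$ points. Since the $z_t$ are bounded whp, we get $\lambda_H\ge c\sigma^2H$ whp.

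### B.2 Bound from amplification

We may assume $H^{-1}\le\sigma\le H^{-1/4}$, since otherwise $(\sigma H)^{2/3}\le\max\{1,\sigma^2H\}$. Fix $\varepsilon>0$ and an integer $J\ge1/\varepsilon$.

Divide $[H/2,H]$ into $\lceil2L\rceil$ windows of length $W$, where $W$ has order $H/L$. If $T$ is good, then $1\le\lambda_t\le CT$ throughout, so $\lambda_t$ cannot double in every window. It therefore suffices to show that, for each window, the following event has probability $o(1/L)$:

> All rounds of the window are good, its first round $s_0$ has $\lambda:=\lambda_{s_0}\le T^{-\varepsilon}(\sigma H)^{2/3}$, and $\lambda_t\le2\lambda$ throughout the window.

Condition on the first $s_0$ rounds, with $s_0$ good and $\lambda$ as above. Let $s_1$ be the midpoint of the window. Let $\tau$ be the first round of the window that is not good, has $\lambda_t>2\lambda$, or ends the window. Put
$$\beta=\sqrt{L/\lambda}=o(1),\qquad B_t=\lambda A_t .$$
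The restrictions on $\sigma$ and $\lambda$ give $\sigma\le\beta$ and $\lambda^2\le H$. Below, $s_1\le t<\tau$. By Lemma A.2(b), $B_t$ is within $o(1)$ of the symmetric matrix $\lambda S_t^{-1}$, whose norm lies in $[1/2,1]$.

**Bound on size.** Let $\theta^\circ$ be the average rule over $(s_0,t]$. Then $\|e_t\|+\|\theta^\circ\|\le C\beta$. Moreover,
$$S_t\succeq(t-s_0)(\theta^\circ-\bar\theta_t)(\theta^\circ-\bar\theta_t)^\top,$$
so $\|B_t(\theta^\circ-\bar\theta_t)\|\le C\sqrt{\lambda/W}\le C\beta$. Writing $h_t=\|A_tz_t\|$, we obtain
$$\|B_tu_t\|\le C\beta,\qquad h_t\le C\min\{\beta/\lambda,\ \sqrt{\ell_t/\lambda}\}.\tag{4}$$

**Bound on drift.** For $1\le j\le J$, let $X_t^j=B_t^ju_t$, where $B_t^j$ is the $j$th power. By (1),
$$B_{t+1}=B_t-\rho_tA_tz_t\chi_t^\top B_t+O(h_t^2).$$
Together with (2) and (4), this gives
$$X^j_{t+1}-X^j_t=\rho_tr_tB_t^jA_tz_t-\rho_t\sum_{i=1}^j(\chi_t^\top B_t^iu_t)\,B_t^{j-i}A_tz_t+O\big((1+|r_t|)h_t^2+\beta/t\big).$$
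Applying $\mathbb E_t'$ replaces $r_t$ by $\mu_t$ and $\chi_t$ by $z_t-\bar\xi_t$ in the main terms.

By Lemma A.2(b), $|z_t^\top B_tv|\le2\lambda\sqrt{\ell_t}\,\|S_t^{-1/2}v\|$ for every $v$. For $i=1$ take $v=z_t-\sigma w_{t+1}$. For $i\ge2$ take $v=B_t^{i-1}u_t$, which has norm at most $C\beta$. In both cases,
$$|z_t^\top B_t^iu_t|\le C\big(\lambda\ell_t+\beta\sqrt{\lambda\ell_t}\big).$$
By (4), the product of this with $h_t$ is at most $C\beta\ell_t$. By (3), (4) and Lemma A.2(c), we also have $h_t(|\mu_t|+\|\bar\xi_t\|+h_t)\le C\beta(\ell_t+1/t)$. Therefore
$$\|\mathbb E_t'X^j_{t+1}-X^j_t\|\le C\beta(\ell_t+1/t).\tag{5}$$

**Gain from convexity.** Let $\phi(X)=(\|X\|^2+\sigma^2)^{p/2}$ with $p=1+1/L$. Since $\sigma^{p-1}\ge1/e$, on the ball $\|X\|\le C\beta$ we have
$$\phi\le C\beta,\qquad\|\nabla\phi\|\le2,\qquad\nabla^2\phi\succeq p(p-1)(\|X\|^2+\sigma^2)^{p/2-1}I\succeq\frac{cI}{L(\|X\|+\sigma)} .$$
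Put $q_j=\|B_{t+1}^jz_t\|\le C\beta$. Condition on the past and on $(w_{t+1},b_{t+1},\mathcal E_{t+1})$, which determine $B_{t+1}$ and the $q_j$. By (2), $X_{t+1}^j$ is then affine in $o_{t+1}$, with slope of norm $\rho_tq_{j+1}/\lambda$. Since $|r_t|/\lambda\le1$, it always has norm at most $C(q_j+\sigma)$.

Apply Jensen's inequality with strong convexity under this conditioning. Then apply ordinary convexity and (5). We get
$$\mathbb E_t\phi(X_{t+1}^j)-\phi(X_t^j)\ge\frac c{L\lambda^2}\,\mathbb E_t\Big[\frac{\nu_{t+1}q_{j+1}^2}{q_j+\sigma}\Big]-C\beta\,\mathbb E_t[\ell_t+1/t].\tag{6}$$

**Some power has a large gain.** Since $\|B_t^{J+1}\|\ge c$, some possible perturbation $w$ has $\|B_t^{J+1}w\|\ge c$. Fix $(b_{t+1},\mathcal E_{t+1})$ and compare the two cases $w_{t+1}=\pm w$.

The two values of $D_{t+1}$ differ by $O(\sigma)$. Hence the two values of $B_{t+1}$ differ by $O(\sigma/\lambda)$, and both equal $B_t+O(1/\lambda)$. The two values of $B_{t+1}^{J+1}z_t$ thus differ by $2\sigma B_t^{J+1}w+O(\sigma/\lambda)$. It follows that $q_{J+1}\ge c\sigma$ with probability at least $2^{-m}$ over $w_{t+1}$.

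On this event, $q_j\ge c\sigma$ for all $j\le J+1$, while $q_1\le1$. So some $j\le J$ has $q_{j+1}/q_j\ge(c\sigma)^{1/J}$. Consequently,
$$\sum_{j=1}^J\mathbb E_t\Big[\frac{\nu_{t+1}q_{j+1}^2}{q_j+\sigma}\Big]\ge c\,\sigma^{1+1/J}.\tag{7}$$

**Combining the bounds.** Sum (6) over $j\le J$ and $s_1\le t<\tau$, and take expectations. The bound $\phi(X_t^j)\le C\beta$ also holds at $t=\tau$, by the one-step bound above. Using (7) and Lemma A.2(d),
$$\frac{c\,\sigma^{1+1/J}}{L\lambda^2}\,\mathbb E(\tau-s_1)_+\le C\beta L .$$
Thus
$$\mathbb E(\tau-s_1)_+\le CL^{5/2}\lambda^{3/2}\sigma^{-1-1/J}\le CL^{5/2}T^{-\varepsilon/2}H .$$
By Markov's inequality, $\tau$ reaches the end of the window with probability at most $CL^{7/2}T^{-\varepsilon/2}=o(1/L)$. This proves Proposition B.1. ∎

### B.3 Bound on the deployed rules

Let $\sigma>0$. Apply Proposition B.1 on a finite grid of exponents $\kappa$, and use the monotonicity of $\lambda_s$. For every $\varepsilon>0$, whp $\lambda_s\ge T^{-\varepsilon}(\sigma s)^{2/3}$ for all $n\le s\le T$. Summing the bound $\|\theta_{s+1}\|^2\le CL/\lambda_s+C\sigma^2$ gives, uniformly in $t\le T$,
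$$\operatorname{tr}S_t\le R_t:=\sum_{s\le t}\|\theta_s\|^2\lesssim t^{1/3}\sigma^{-2/3}+\sigma^2t .\tag{8}$$
Recall that $\theta^*$ is the origin in these coordinates.

## C Stalling derivations

### C.1 A Lyapunov function

**Lemma C.1.** *Fix $p\in(0,1)$ and $K\ge1$. Let $P=\operatorname{diag}(a_1,\dots,a_m)$ with $a_i\in[1/K,1]$. For a sufficiently small $\eta=\eta(m,p,K)>0$, the function*
$$G(u)=\sum_{i=1}^m\big(u_i^2+\eta\|u\|^2+\sigma^2\big)^{p/2}$$
*satisfies $\nabla^2G(u)[Pu,Pu]\le-cG(u)+C\sigma^p$ whenever $(u,\sigma)\ne0$.*

*Proof.* Let $g_i=u_i^2+\eta\|u\|^2+\sigma^2$. Define a random variable $a$ that equals $a_j$ with probability $(\mathbf 1_{j=i}+\eta)u_j^2/g_i$, and equals zero with probability $\sigma^2/g_i$. The $i$th summand of $G(u+sPu)$ is $(g_i\,\mathbb E(1+sa)^2)^{p/2}$. Its second derivative at $s=0$ is
$$p\,g_i^{p/2}\big(\mathbb Ea^2-(2-p)(\mathbb Ea)^2\big).$$
Put $\delta_i=1-u_i^2/g_i$. Then $\mathbb Ea^2\le a_i^2+\delta_i$ and $(\mathbb Ea)^2\ge a_i^2-2\delta_i$. So the last factor is at most $-(1-p)K^{-2}+5\delta_i$. Also,
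$$g_i^{p/2}\delta_i\le(g_i\delta_i)^{p/2}\le\eta^{p/2}\|u\|^p+\sigma^p .$$
Sum over $i$, use $G(u)\ge\|u\|^p$, and take $\eta$ small. ∎

Write $d=\|u\|+\sigma$. As a function of $(u,\sigma)$, $G$ is homogeneous of degree $p$ and smooth away from zero. Hence
$$cd^p\le G(u)\le Cd^p,\qquad\|\nabla^jG(u)\|\le Cd^{p-j}\quad(j\le3).\tag{9}$$
Concavity of $x\mapsto x^{p/2}$ also gives, for $\rho\in[1/2,1]$,
$$G(\rho u)\le\rho^pG(u)+C(1-\rho)\sigma^p.\tag{10}$$

### C.2 How long learning stalls

**Proposition C.2.** *Fix $K\ge1$ and $\varepsilon>0$. Let $n\le s_0\le s_1\le T$ be deterministic, and write $\Lambda=\lambda_{s_0}$. Consider the conditions*
$$S_{s_0}\preceq K\Lambda I,\qquad s_0\|\bar\theta_{s_0}\|^2\le\frac\Lambda{L^2},\qquad s_0\le\frac{\Lambda^2}{\sqrt n},\qquad\sigma\max\{s_1,\Lambda^2\}\le T^{-\varepsilon}\Lambda^{3/2}.\tag{11}$$
*The probability that (11) holds and $\operatorname{tr}S_{s_1}>2\operatorname{tr}S_{s_0}$ tends to zero.*

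*Proof.* Condition on the first $s_0$ rounds, with $s_0$ good and (11) satisfied. Choose $p<1$ with $1-p\le\varepsilon p/2$. Take $G$ from Lemma C.1, in an eigenbasis of $P=\Lambda S_{s_0}^{-1}$. Put $d_t=\|u_t\|+\sigma$. Let $\tau$ be the first round $t\ge s_0$ that is not good, equals $s_1$, or has
$$\sum_{s=s_0}^td_s^2>\Lambda/L.\tag{12}$$
We show that whp $\tau$ is not triggered by (12).

By (11), $\sigma\le\Lambda^{-1/2}$. Lemma A.2(a) therefore gives, at good rounds $t\ge s_0$,
$$d_t\le\frac{s_0\|\bar\theta_{s_0}\|}t+C\sqrt{L/\Lambda}.\tag{13}$$
Since $\Lambda\le Cs_0$, the right side is $o(1)$.

**One step.** Let $s_0\le t<\tau$. We may assume $d_t>0$, since otherwise $u$ stays at zero. We have $S_t=S_{s_0}+O(\Lambda/L)$, so both $\Lambda A_t$ and $\Lambda A_{t+1}$ equal $P+o(1)$. Put $\Delta=r_tA_{t+1}z_t$. By (2), (9) and (10),
$$G(u_{t+1})\le\rho_t^pG(u_t+\Delta)+C\sigma^p/t .$$
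Since $\|\Delta\|\le CLd_t/\Lambda=o(d_t)$, we can expand $G(u_t+\Delta)$ using (9).

- By (1), $\mathbb E_t'\Delta=\mu_tA_tz_t+O(d_t^2/\Lambda^2)$. So the first-order term has conditional mean at most $G(u_t)\big(C|\mu_t|/\Lambda+o(\Lambda^{-2})\big)$.
- We have $\Lambda\Delta=r_t(Pu_t+o(d_t)+O(\sigma))$. By Lemmas C.1 and A.2(c), the second-order term has conditional mean at most $\Lambda^{-2}(-cG(u_t)+C\sigma^p)$.
- The remainder is at most $CG(u_t)L^3/\Lambda^3=o(G(u_t)/\Lambda^2)$.

By Lemma A.2(c),
$$C|\mu_t|/\Lambda\le C\Lambda^{-1}\sqrt{(\log L)/t}+Cd_t\sqrt L\,\Lambda^{-3/2}.$$
For $t>C'\Lambda^2\log L$ with $C'$ large, the first term is at most $c/(4\Lambda^2)$. Its sum over all earlier rounds is $O(\log L)$. The second term is at most $c/(4\Lambda^2)+CLd_t^2/\Lambda$, and $\sum_{s_0\le t<\tau}Ld_t^2/\Lambda\le1$.

Hence there are numbers $\pi_t\in[0,1]$, determined by the first $t$ rounds, such that $\sum_{s_0\le t<\tau}\pi_t\le C\log L$ and
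$$\mathbb E_tG(u_{t+1})\le\rho_t^p(1-c\Lambda^{-2}+\pi_t)G(u_t)+C\sigma^p/\omega_t,\qquad\omega_t:=\min\{t,\Lambda^2\}.$$

**A supermartingale.** Let $Z_t=\omega_t^pG(u_t)\prod_{s_0\le s<t}(1+\pi_s)^{-1}$. Since $\rho_t\omega_{t+1}\le\omega_t$, the process
$$Y_t=Z_t+\frac c{\Lambda^2}\sum_{s_0\le s<t}Z_s+C\sigma^p\sum_{t\le s<s_1}\omega_s^{p-1},$$
stopped at $\tau$, is a nonnegative supermartingale.

To bound its initial value, note that (11) and (13) give $s_0d_{s_0}\le C\Lambda^{3/2}n^{-1/4}$. With $H=\max\{s_1,\Lambda^2\}$, we also have
$$\sigma^p\sum_{s<s_1}\omega_s^{p-1}\le C(\sigma H)^p(H/\Lambda^2)^{1-p}\le C\Lambda^{3p/2}T^{-\varepsilon p/2}.$$
Thus $Y_{s_0}\le C(\Lambda^{3/2}n^{-1/4})^p$.

By the maximal inequality, with probability at least $1-1/L$ we have $Y_t\le LY_{s_0}$ for all $s_0\le t\le\tau$. The product in $Z_t$ is at least $L^{-C}$. So on this event, over the same range of $t$,
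$$\max_t(\omega_td_t)^p\le L^CY_{s_0},\qquad\sum_t(\omega_td_t)^p\le L^C\Lambda^2Y_{s_0}.$$
Together these give
$$\sum_{t=s_0}^\tau(\omega_td_t)^2\le L^C\Lambda^2Y_{s_0}^{2/p}\le L^C\Lambda^5n^{-1/2}.\tag{14}$$

**Combining the bounds.** Suppose that (14) holds and $T$ is good. By (14), rounds $t\ge\Lambda^2/L^3$ contribute at most $L^C\Lambda n^{-1/2}$ to $\sum_{t=s_0}^\tau d_t^2$. By (11) and (13), earlier rounds contribute at most $C\Lambda/L^2$. The total is $o(\Lambda/L)$, so (12) fails at $\tau$. Therefore $\tau=s_1$, and $\operatorname{tr}S_{s_1}\le\operatorname{tr}S_{s_0}+C\Lambda/L$. ∎

**Corollary C.3.** *If $0<\kappa\le1$ and $\kappa<\alpha$, then $\operatorname{tr}S_{T^\kappa}\le Cn$ whp.*

*Proof.* Take $s_0=nL^3$ and $s_1=T^\kappa$. Whp, all rules after the pilot have norm at most $C\sqrt{L/n}$. Then $\sum_{s\le s_0}\|\theta_s\|\le Cn$ and $c_0nI\preceq S_{s_0}\preceq CnI$. In particular, $s_0\|\bar\theta_{s_0}\|^2\le Cn/L^3$. All conditions in (11) hold for a constant $K$ and any fixed $0<\varepsilon<\alpha-\kappa$. ∎

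## D Lower bound and learning curve derivations

For a generic population, Appendices A–C apply at every value of $(\theta^*,\gamma,\Gamma)$. By dominated convergence, their conclusions also hold whp after averaging over these parameters.

### D.1 Confounding limits every estimator

**Lemma D.1.** *Consider a generic population and any adaptive policy whose rules are $O(1)$ whp at each parameter value. Let $t\le T$ be deterministic, let $\vartheta$ be computed from the first $t$ rounds, and let $\eta_T\to0$. Then whp*
$$\|\vartheta-\theta^*\|\ge\eta_T(1+\operatorname{tr}S_t)^{-1/2}.$$

*Proof.* We use the original coordinates, without clipping. The change of coordinates affects norms and $\operatorname{tr}S_t$ only by constant factors.

First let $(\theta^*,\gamma,\Gamma)$ be standard Gaussian. Reveal all $(b_s,\mathcal E_s,o_s')$ for $s\le t$ to the estimator. The outcomes follow a Gaussian linear model with an adaptive design, so the posterior is Gaussian. Let $\Pi$ be its precision matrix.

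Fix a unit vector $f$ and consider the parameter direction $v=(f,-f,-\bar\theta_tf^\top)$. Moving by $v$ changes the mean of $y_s$ by $f^\top\mathcal E_s\mathcal E_s^\top(\theta_s-\bar\theta_t)$. Hence
$$v^\top\Pi v\le Q:=2+\|\bar\theta_t\|^2+C\operatorname{tr}S_t .$$
By Cauchy–Schwarz, the posterior variance of $f^\top\theta^*$ is at least $1/Q$. Therefore
$$\Pr\big(\|\vartheta-\theta^*\|\le\sqrt{\eta_T/Q}\big)\le\sqrt{\eta_T}.$$
Since $Q\le\eta_T^{-1}(1+\operatorname{tr}S_t)$ whp, the claim follows for the Gaussian prior.

The conditional failure probability, given the parameters, thus tends to zero in Gaussian measure. It then also tends to zero in any fixed absolutely continuous probability measure. This covers every prior with a density. ∎

### D.2 Proof of Theorem 2.2

For part 1, combine Lemma D.1 with Corollary C.3 at $\kappa=1$. For part 2, combine it with (8) at $t=T$. ∎

### D.3 Proof of Theorem 3.1

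We return to the normalized coordinates, with $m=1$. Define
$$\Lambda_k=\sigma^{-(2-2^{1-k})},\qquad T_k=\Lambda_k^{3/2}/\sigma=\sigma^{-1/\alpha_k}\quad(k\ge0),\qquad T_{-1}=1 .$$
These satisfy
$$\Lambda_{k+1}=T_k/\Lambda_k=T_k^{1/3}\sigma^{-2/3}.$$
The quantities $\Lambda_k/\Lambda_{k+1}$, $\sigma^2\Lambda_k$ and $\sigma^4T_k$ are fixed negative powers of $T$. We prove the following by induction on $k\ge0$.

**Claim.** *If $t=T^\kappa$ for a fixed $\kappa\le1$, and $T_{k-1}<t<T_k$, then $S_t\approx\Lambda_k$.*

The case $k=0$ follows from Corollary C.3 and Lemma A.2(a). Assume the claim for $k$, and let $T_k<t<T_{k+1}$. Fix a sufficiently small $\delta>0$ and put
$$t^-=T_kT^{-\delta},\qquad t^+=T_kT^\delta,\qquad s_0=T_kT^{3\delta}<t .$$

**Lower bound on $S_t$.** The average past rule is itself an estimator of $\theta^*$. Lemma D.1 and the induction hypothesis therefore give $|\bar\theta_{t^-}|\gtrsim\Lambda_k^{-1/2}$.

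Proposition B.1 gives $S_{t^+}\gtrsim\Lambda_kT^{2\delta/3}$. By Lemma A.2(a),
$$\max_{t^+<s\le T}|\theta_s|\lesssim\Lambda_k^{-1/2}T^{-\delta/3}+\sigma\lesssim\Lambda_k^{-1/2}T^{-\delta/3}.$$
So the cohorts $[1,t^-]$ and $(t^+,2t^+]$ have average rules that differ by $\gtrsim\Lambda_k^{-1/2}$. Each contains at least $t^-$ rounds. The variation between these cohorts gives
$$S_t\ge S_{s_0}\ge S_{2t^+}\gtrsim t^-/\Lambda_k=\Lambda_{k+1}T^{-\delta}.\tag{15}$$

**Upper bound on $S_t$.** All times considered are below $\sigma^{-4}$, so the first term of (8) dominates. Thus
$$R_{2t^+}\lesssim\Lambda_{k+1}T^{\delta/3},\qquad\Lambda:=S_{s_0}\lesssim\Lambda_{k+1}T^\delta .$$
By (15) and Lemma A.2(a), the rules after round $2t^+$ satisfy $\max_s\theta_s^2\lesssim T^\delta/\Lambda_{k+1}$. Split the sum defining $\bar\theta_{s_0}$ at $2t^+$ and apply Cauchy–Schwarz:
$$s_0\bar\theta_{s_0}^2\le\frac{4t^+R_{2t^+}}{s_0}+2s_0\max_{2t^+<s\le s_0}\theta_s^2\lesssim\Lambda_{k+1}T^{-5\delta/3}+\Lambda_kT^{4\delta}.$$
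Combining these estimates with (15), we obtain
$$\frac{s_0\bar\theta_{s_0}^2}\Lambda\lesssim T^{-2\delta/3}+T^{5\delta}\frac{\Lambda_k}{\Lambda_{k+1}},\qquad\frac{s_0}{\Lambda^2}\lesssim T^{5\delta}\frac{\Lambda_k}{\Lambda_{k+1}},$$
$$\frac{\sigma t}{\Lambda^{3/2}}\lesssim T^{3\delta/2}\frac t{T_{k+1}},\qquad\sigma^2\Lambda\lesssim T^\delta\sigma^2\Lambda_{k+1}.$$
For small $\delta$, all four right sides are bounded by negative powers of $T$. Hence (11) holds whp with $K=1$, $s_1=t$ and some fixed $\varepsilon>0$. Proposition C.2 gives $S_t\lesssim\Lambda_{k+1}T^\delta$. Since $\delta$ can be arbitrarily small, this and (15) prove the claim for $k+1$.

Finally, $\alpha_k<\alpha<\alpha_{k-1}$ is equivalent to $T_{k-1}<T<T_k$, so $S_T\approx\Lambda_k$. By Lemma A.2(a), 2SLS has error $\lesssim\Lambda_k^{-1/2}=\sigma^{1-2^{-k}}$. Lemma D.1 gives the matching lower bound for every estimator. ∎
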